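# A Sharp Threshold for the Euclidean Medoid Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the medoid of $N$ points in $\mathbb R^d$ can be found quickly with no assumption on the data. For relative accuracy $2^{-L}$, the answer is governed by the single quantity $\kappa=d\log(1+L/d)$. If $\kappa=o(\log N)$, classical methods run in time $N^{1+o(1)}$. We prove that if $\kappa=\omega(\log N)$, then time $N^{2-o(1)}$ is necessary under the Orthogonal Vectors hypothesis. This covers all $d,L\le N^{o(1)}$. Under the same hypothesis, no exact algorithm for $B$-bit inputs runs in time $f(d)\,N^{2-\delta}B^{O(1)}$, for any $\delta>0$ and any function $f$. The proof uses a mean value property of the Euclidean distance to simulate negative weights by unweighted points.

## 1 Introduction

Let $\mathcal S=\{x(1),\dots,x(N)\}\subset\mathbb Z^d$ have coordinates of at most $B$ bits. The *energy* of an element is
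$$E(i)=\frac1N\sum_{j=1}^N\|x(i)-x(j)\|,$$
and a *medoid* is an element of least energy $E^*$. Medoids serve as cluster centres, as facility locations and as representatives of data sets. We call an element an *$L$-medoid* if its energy is at most $(1+2^{-L})E^*$. Algorithms are randomised and run on a word RAM, and logarithms are binary.

### 1.1 Medoid algorithms and our contribution

Evaluating every energy takes $N^2$ distance calculations. The algorithm `trimed` of Newling and Fleuret (2017) finds the exact medoid in expected time $O(N^{3/2})$. Its analysis needs a well-behaved sampling distribution, and its constant is exponential in $d$. Their paper shows that general metrics need quadratic time, but leaves open whether Euclidean geometry alone permits a sub-quadratic algorithm.

We answer this question under the Orthogonal Vectors (OV) hypothesis, and locate where the difficulty begins. Put
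$$\kappa(d,L)=d\log(1+L/d).$$
Finding an $L$-medoid takes almost linear time when $\kappa=o(\log N)$, and almost quadratic time when $\kappa=\omega(\log N)$. Three cases are shown below.

| dimension $d$ | time $N^{1+o(1)}$ suffices | time $N^{2-o(1)}$ is needed |
|---|---|---|
| $\log\log N$ | $L=N^{o(1/d)}$ | $L=N^{\omega(1/d)}$ |
| $\log N/\log\log N$ | $L\le(\log N)^{1+o(1)}$ | $L=(\log N)^{\omega(1)}$ |
| $\log N$ or more | $L=o(\log N)$ | $L=\omega(\log N)$ |

The upper bound combines sampling with the fast multipole method and needs no new idea. Our contribution is the matching lower bound.

### 1.2 Reductions and our contribution

Lower bounds for related kernel problems call an algorithm that returns all $N$ sums, run it at several scales, and subtract the results. A medoid algorithm returns one index, so there is nothing to subtract. Moreover, every point has weight one and every point is a candidate.

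We show how to perform the subtraction inside a single unweighted point set. The construction is economical enough to reach the threshold in every dimension. The reduction itself is unconditional.

## 2 Previous works

### 2.1 A related problem: the geometric median

When the centre may be any point of $\mathbb R^d$, relative accuracy $\epsilon$ is attainable in time $O(Nd\log^3(N/\epsilon))$ (Cohen et al., 2016). Newling and Fleuret raise the possibility of turning this into a medoid algorithm. Under the OV hypothesis, our results exclude any comparable running time.

### 2.2 Medoid algorithms

Bagaria et al. (2018) and Baharav and Tse (2019) obtain near-linear time under assumptions on the gaps between energies. Indyk (1999) finds a $(1+\epsilon)$-approximate medoid in any metric from $N(\epsilon^{-1}\log N)^{O(1)}$ distances. Har-Peled et al. (2020) give a planar algorithm that is fast when few points are in convex position. They note that they know of no sub-quadratic algorithm in general.

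Abboud et al. (2023) prove conditional quadratic lower bounds for the discrete 1-centre in $\ell_p$ metrics. They point out that the $\ell_1$ medoid takes near-linear time, and they obtain no lower bound for the Euclidean medoid.

### 2.3 Orthogonal vectors and kernel sums

Alman et al. (2020) and Alman and Guan (2024) prove hardness of computing all kernel sums. These are the closest earlier lower bounds, and Step 1 of SM-C adapts their idea of combining several scales.

Williams (2018) used Chinese remaindering to encode orthogonality by short integer vectors. Chen (2018) reduced their length to $2^{O(\log^* n)}$. We need constant length, which we obtain from number field codes (Guruswami, 2003). To our recollection, Saha et al. (2026) use number fields for the same purpose in the furthest pair problem. We claim no novelty for this encoding, Lemma A.2, and prove it for completeness.

## 3 Our new reduction: `ovmed`

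Let $X,Y\subset\{0,1\}^{c\log n}$ have $n$ elements each. The *degree* of $x\in X$ is the number of $y\in Y$ orthogonal to it. The problem MaxDegree asks for an $x$ of largest degree.

The *OV hypothesis* states that for each $\delta>0$ there is a $c$ for which no $O(n^{2-\delta})$ algorithm decides whether some degree is positive. Solving MaxDegree decides this.

**Algorithm 1.** `ovmed`, which solves MaxDegree using a medoid algorithm.

1. Encode orthogonality as the vanishing of $k$ integer inner products.
2. Split $X$ into $\lceil n^\delta\rceil$ nearly equal groups. For each group:
   - place one point on the unit sphere for each of its vectors;
   - place a gadget of distant points for each encoded $y$;
   - add *dial* points, and move the points on the sphere until their energies essentially depend only on degree;
   - find an $L$-medoid.
3. Compute the degrees of the vectors found, and return the best one.

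**Theorem 3.1.** *Let $c\ge1$ and $0<\delta\le1/3$. There is a constant $C$ such that the following holds whenever $n$ is large, $d\ge C$ and $\kappa(d,L)\ge C\log n$. The algorithm `ovmed` solves MaxDegree in expected time $O(n^{2-\delta/2})$, plus $\lceil n^\delta\rceil$ calls to an $L$-medoid algorithm. Each call has $N=\lfloor n^{1+\delta}\rfloor$ distinct integer points, dimension at most $d$, and coordinates of at most $\min(L,n^\delta)$ bits.*

The proof is in SM-A to SM-D. It yields our main result.

**Theorem 3.2.** *Let $d=d(N)$ and $L=L(N)$ be at most $N^{o(1)}$ and computable in time $O(N)$.*

*(a) If $\kappa(d,L)=o(\log N)$, an $L$-medoid can be found in time $N^{1+o(1)}$ whenever $B\le N^{o(1)}$.*

*(b) If $\kappa(d,L)=\omega(\log N)$ and the OV hypothesis holds, then for every $\delta_0>0$ no algorithm finds an $L$-medoid in time $O(N^{2-\delta_0})$, even when $B\le L$.*

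*Proof.* Part (a) is proved in SM-E. For (b), assume $\delta_0<1$. Since $\log(1+L)=o(\log N)$, the condition on $\kappa$ forces $d\to\infty$. Theorem 3.1 therefore applies for every $c$, with $\delta=\delta_0/4$. After padding with zero coordinates, the calls cost $O(n^{\delta+(1+\delta)(2-\delta_0)})=O(n^{2-\delta})$. MaxDegree is then solved in time $O(n^{2-\delta_0/8})$ for every $c$. ∎

### 3.1 On the assumptions in Theorem 3.2

The OV hypothesis was traditionally derived from the Strong Exponential Time Hypothesis, whose refutation was reported in 2026 (see Chan et al., 2026). We do not use that hypothesis, and we know of no refutation of the OV hypothesis. Our proof needs only the weaker assumption that MaxDegree is hard.

At logarithmic dimension and accuracy, some assumption about degrees is unavoidable. The following partial converse is proved in SM-E.

**Proposition 3.3.** *Suppose that for some $\delta\in(0,1)$ and every $c$, all degrees can be computed in time $O(n^{2-\delta})$. Then for every $c$, an $L$-medoid with $d,L,B\le c\log N$ can be found in time $O(N^{2-\delta/2})$.*

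### 3.2 Sketch of proof of Theorem 3.1

After encoding, each pair $(x,y)$ has a vector $t\in\mathbb Z^k$ of inner products, and we must count the pairs with $t=0$. A signed combination of the functions $\sqrt{1+\gamma\|t\|^2}$, for several $\gamma$, approximates the indicator of this event.

To remove the signs, view each such function as the distance from $\sqrt\gamma\,t$ to a pole of the unit sphere in $\mathbb R^{2k+1}$. A small signed mass at the pole can be absorbed into a large uniform mass on the sphere. Because the dimension is odd, the mean distance to the sphere is exactly a polynomial of degree $k$ in $\|t\|^2$. The sum of this background over all $y$ can therefore be computed quickly, and the dial points cancel it.

The size of a gadget is exponential in $\kappa(k,\cdot)$, whereas the ambient dimension is a large constant multiple of $k$. This is why the gadgets are small although the instance is hard.

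## 4 Consequences for exact algorithms

**Corollary 4.1.** *Assume the OV hypothesis and let $0<\delta<1$.*

*(i) For no function $f$ and constant $a$ can the medoid be found in time $f(d)\,N^{2-\delta}B^a$.*

*(ii) There is a $C$ such that no $O(N^{2-\delta})$ algorithm finds an element of energy at most $(1+N^{-C})E^*$ when $d\le\delta\log N$ and $B\le C\log N$.*

*Proof.* For (i), apply Theorem 3.1 with $\delta'=\delta/(a+4)$, constant $d$, and $L$ sufficiently large. An exact medoid is an $L$-medoid, and the calls cost $O(n^{2-\delta+(3+a)\delta'})=O(n^{2-\delta'})$ for every $c$.

For (ii), take the $c$ that the hypothesis supplies for $\delta/8$. Put $d=\lfloor\delta\log N\rfloor$ and $L=\lfloor C\log N\rfloor$. The ratio $\kappa(d,L)/\log n$ grows without bound with $C$, so the proof of Theorem 3.2(b) applies. ∎

Thus a guarantee like that of `trimed` cannot hold for all inputs, however its constant depends on the dimension. The same applies to the exact medoid update in $K$-medoids.

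## 5 Conclusion and future work

Under the OV hypothesis, sampling and multipole expansions together reach the threshold of the Euclidean medoid problem. Two questions remain. The first is the exponent of $N$ when $\kappa=\Theta(\log N)$. The second is the bit complexity of the exact problem in a specified small dimension, since the dimension used in Corollary 4.1(i) depends on $\delta$.

## References

- A. Abboud, M. Bateni, V. Cohen-Addad, Karthik C. S., S. Seddighin (2023). On complexity of 1-center in various metrics. arXiv:2112.03222.
- J. Alman, T. Chu, A. Schild, Z. Song (2020). Algorithms and hardness for linear algebra on geometric graphs. FOCS.
- J. Alman, Y. Guan (2024). Finer-grained hardness of kernel density estimation. CCC.
- V. Bagaria, G. Kamath, V. Ntranos, M. Zhang, D. Tse (2018). Medoids in almost linear time via multi-armed bandits. AISTATS.
- T. Baharav, D. Tse (2019). Ultra fast medoid identification via correlated sequential halving. NeurIPS.
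- W. Banaszczyk (1993). New bounds in some transference theorems in the geometry of numbers. Math. Ann. 296.
- E. Bayer-Fluckiger (2006). Upper bounds for Euclidean minima of algebraic number fields. J. Number Theory 121.
- T. Chan, R. Itakura, Z. Ma, Y. Yu (2026). The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813.
- L. Chen (2018). On the hardness of approximate and exact (bichromatic) maximum inner product. CCC.
- L. Chen, R. Williams (2019). An equivalence class for orthogonal vectors. SODA.
- M. Cohen, Y. T. Lee, G. Miller, J. Pachocki, A. Sidford (2016). Geometric median in nearly linear time. STOC.
- L. Greengard, V. Rokhlin (1987). A fast algorithm for particle simulations. J. Comput. Phys. 73.
- V. Guruswami (2003). Constructions of codes from number fields. IEEE Trans. Inf. Theory 49.
- S. Har-Peled, M. Jones, S. Rahul (2020). Active learning a convex body in low dimensions. arXiv:1903.03693.
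- P. Indyk (1999). Sublinear time algorithms for metric space problems. STOC.
- R. Krauthgamer, J. Lee (2004). Navigating nets: simple algorithms for proximity search. SODA.
- J. Newling, F. Fleuret (2017). A sub-quadratic exact medoid algorithm. AISTATS. arXiv:1605.06950.
- B. Saha, Y. Xu, C. Ye (2026). Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint, cited from memory.
- M. Tsfasman, S. Vlăduţ (2002). Infinite global fields and the generalized Brauer–Siegel theorem. Moscow Math. J. 2.
- R. Williams (2018). On the difference between closest, furthest, and orthogonal pairs. SODA.

## SM-A Proof of Theorem 3.1

We use two lemmas, proved in SM-B and SM-D. Constants hidden in exponents are absolute.

**Lemma A.1 (From inner products to medoids).** *There is an absolute constant $C_0$ with the following property. Let $M\ge\max(2,w)$ be an integer, and let $X,Y$ be lists with $|X|\le|Y|$. Suppose each $x\in X$ carries vectors $\alpha_1(x),\dots,\alpha_k(x)$ and each $y\in Y$ carries $\beta_1(y),\dots,\beta_k(y)$, all in $\{-M,\dots,M\}^w$. Put*
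$$t(x,y)=\big(\langle\alpha_j(x),\beta_j(y)\rangle\big)_{j\le k},\qquad \deg(x)=|\{y:t(x,y)=0\}|.$$
*Let $|Y|M^{C_0k}\le N\le2^{kM}$. In expected time $(N+|X|^2)M^{O(k)}$ one can construct $N$ distinct integer points, in dimension $k(w+w^2)+12$ and with at most $kM^{C_0}$ bits per coordinate. For $L\ge kM^{C_0}$, every $L$-medoid of these points represents an $x$ of largest degree.*

**Lemma A.2 (Short encodings).** *For every $\sigma>0$ there are $w$ and $b_0$ with the following property. For $b\ge b_0$ one can compute, in time $2^{O(b)}$, a set $\mathcal V\subset\mathbb Z$ and a map $\varphi:\{0,1\}^b\to\mathbb Z^w$ with entries of magnitude at most $2^{\sigma b}$, such that*
$$x\perp y\iff\langle\varphi(x),\varphi(y)\rangle\in\mathcal V.$$

*Proof of Theorem 3.1.* Let $\sigma$ be a sufficiently small multiple of $\delta/c$, and take $w,b_0$ from Lemma A.2. Put $C_1=(w+1)+(w+1)^2+12$ and
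$$k=\min\Big(\Big\lfloor\frac d{C_1}\Big\rfloor,\Big\lfloor\frac{c\log n}{b_0}\Big\rfloor\Big),\qquad b=\Big\lceil\frac{c\log n}k\Big\rceil,\qquad M=\lceil2^{3\sigma b}\rceil .$$
Then $b\ge b_0$ and $\log n\le kb\le2c\log n$. By enlarging $b_0$ we may assume
$$\max(w2^{2\sigma b},\,w+1,\,2b)\le M\le2^{4\sigma b}.$$
Hence $M^k\le n^{8\sigma c}$, and our choice of $\sigma$ makes every factor $M^{O(k)}$ below at most $n^{\delta/2}$. For large $C$ and $n$, the number $k$ is large enough that Lemma A.2 takes time $O(n)$.

*Encoding.* Pad the vectors with zeros and cut them into $k$ blocks of $b$ bits. We may assume $\mathcal V\subset[-M,M]$. Replace $Y$ by $Y\times\mathcal V^k$, and set
$$\alpha_j(x)=(\varphi(x_j),1),\qquad\beta_j(y,\nu)=(\varphi(y_j),-\nu_j).$$
An orthogonal pair has exactly one $\nu$ with $t=0$, and other pairs have none. Degrees are therefore preserved.

The new list has at most $n(2M+1)^k$ elements, and $N\le n^2\le2^{kM}$. So Lemma A.1 applies to each group of $X$. The dimension is at most $C_1k\le d$, and the total time is
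$$O\big(n^\delta(n^{1+\delta}+n^{2-2\delta})n^{\delta/2}\big)=O(n^{2-\delta/2}).$$
This also covers step 3 of Algorithm 1.

*Accuracy.* We have $kM^{C_0}\le n^\delta$, and it remains to show $kM^{C_0}\le L$. There are two cases.

- If $k=\lfloor d/C_1\rfloor$, then $\kappa(k,L)\ge\kappa(d,L)/(2C_1)$.
- Otherwise $k=\lfloor c\log n/b_0\rfloor$, while $L\ge\kappa(d,L)\ln2\ge(C\ln2)\log n$.

In both cases $\kappa(k,L)\ge C'\log n$, where $C'\to\infty$ as $C\to\infty$. For large $C$ it follows that
$$1+L/k\ge2^{C'b/(2c)}\ge2M^{C_0}.\qquad∎$$

## SM-B Proof of Lemma A.1

In this section and the next, $n=|Y|$. Put
$$H=kM^6,\qquad\rho=10^{-5}M^{-2},\qquad\eta=\frac1{10n},$$
$$R=\lceil2H\log(4/\rho)+\log(4/\eta)\rceil,\qquad\lambda=16^{-R}.$$
Since $\log n\le kM$, we have $R\le kM^{O(1)}$. Every $t(x,y)$ lies in $T=\{-M^3,\dots,M^3\}^k$, on which $\|t\|^2\le H$. Regard $\mathbb R^k$ as the first $k$ coordinates of $\mathbb R^{2k+1}$, and for $z\in\mathbb R^{2k+1}$ define
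$$f_z(t)=\sqrt{1-2\langle t,z\rangle+\|t\|^2\|z\|^2}.$$

**Lemma B.1 (Positive gadget).** *In expected time $M^{O(k)}$ one can compute $G\le M^{O(k)}$ vectors $z_i$ with $\|z_i\|\le\rho/\sqrt H$, weights $a_i\in[99,101]$, and a rational polynomial $Q$ of degree at most $k$, such that for all $t\in T$,*
$$\Big|\sum_{i=1}^Ga_if_{z_i}(t)-Q(\|t\|^2)+\lambda\mathbf 1[t=0]\Big|\le\lambda\eta.\tag{1}$$

We prove this in SM-C. Assuming it, we build three kinds of points.

**Inner points.** Define
$$u(x)=\frac{1}{\sqrt{8H}}\big(\alpha_j,\ \alpha_j\otimes\alpha_j\big)_{j\le k},\qquad v(y,z)=\sqrt{8H}\,\big(-2z^{(j)}\beta_j,\ \|z\|^2\beta_j\otimes\beta_j\big)_{j\le k},$$
where $z^{(j)}$ is the $j$th coordinate of $z$. Then $1+\langle u,v\rangle=f_z(t(x,y))^2$.

As $\|\alpha_j\|^2,\|\beta_j\|^2\le M^3$, we have $\|u\|\le1/2$. For $\|z\|\le\rho/\sqrt H$ we also have $\|v\|^2\le8(4\rho^2M^3+\rho^4)\le10^{-8}$.

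For a parameter $s_x\in[-\frac12,\frac12]$ chosen below, represent $x$ by the unit vector
$$p(x)=\big(u(x),\ s_x,\ \sqrt{1-\|u(x)\|^2-s_x^2},\ 0\big),$$
whose last entry is the zero vector of $\mathbb R^{10}$. It is a 2-Lipschitz function of $s_x$.

**Gadget points.** For each $y$ and $i$, write $a=a_i$ and $v=v(y,z_i)$, and add the point
$$\big(-a^2v/2,\ 0,\ 0,\ \sqrt{a^2-1-a^4\|v\|^2/4}\;e\big),$$
where $e$ is a standard basis vector of $\mathbb R^{10}$. Its squared distance from $p(x)$ is $a^2(1+\langle u,v\rangle)$. The distance is thus exactly $a_if_{z_i}(t(x,y))$, whatever $s_x$ is.

**Dial points.** Add $N_0=N-|X|-nG$ points $(0,-1,0,100e)$. Each is at distance $F(s_x)=\sqrt{10002+2s_x}$ from $p(x)$, and $F'\ge1/101$ on $[-\frac12,\frac12]$. For large $C_0$ we have $N_0\ge10^5nG$.

**Only inner points compete.** Assign the ten choices of $e$ cyclically to the gadget and dial points. Each of these points is within distance 2 of its $100e$. It is therefore at distance at least $100\sqrt2-4>137$ from at least $0.8N$ points, and its energy exceeds 109. Every inner point has energy at most 103.

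**Setting the dials.** Put
$$W(x)=\sum_yQ(\|t(x,y)\|^2),\qquad S_x(s)=\sum_{x'\in X}\|p(x)-p(x')\|.$$
By (1), $|W(x)|\le104nG$. Also $0\le S_x\le2n$, and $S_x$ is $4n$-Lipschitz in the maximum norm. Consider the map $s\mapsto s'$ defined by
$$N_0F(s'_x)+W(x)+S_x(s)=N_0F(0)\qquad(x\in X).$$
The bounds on $F'$ and $N_0$ show that it sends $[-\frac12,\frac12]^X$ into itself, with Lipschitz constant at most $404n/N_0<1/2$. At its fixed point, summing (1) over $y$ gives
$$\big|N\,E(p(x))-N_0F(0)+\lambda\deg(x)\big|\le\lambda/10.\tag{2}$$

**Running time.** The quantity $\|t(x,y)\|^2$ is linear in the $kw^2$ entries of the tensors $\alpha_j\otimes\alpha_j$. So $W$ is a polynomial in these entries with at most $\binom{kw^2+k}{k}\le M^{O(k)}$ monomials. We sum its coefficients over $y$ once and then evaluate it at each $x$, in time $nM^{O(k)}$.

The fixed point is found to $O(R+\log N)$ bits by that many iterations. Each iteration costs $|X|^2(kM)^{O(1)}$.

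**Rounding.** Move the points by at most $\lambda/(20N)$ to distinct points of a grid with spacing $2^{-O(R+\log N)}$. This changes each $N\,E$ by at most $\lambda/10$. By (2), an inner point whose degree is not largest now has energy at least $E^*+0.6\lambda/N$, while $E^*\le104$.

Every $L$-medoid therefore has largest degree once $L\ge\log(256N/\lambda)$. Scale the grid to $\mathbb Z$. Both this bound on $L$ and the bit length are $O(R+\log N)\le kM^{C_0}$. ∎

## SM-C Proof of Lemma B.1

Write $h=\|t\|^2\in\{0,\dots,H\}$, and put $\gamma_j=(j/R)\rho^2/H$ for $0\le j\le R$.

**Step 1: a signed gadget.** The polynomial $P=\prod_{i=1}^H(1-h/i)$ equals $\mathbf 1[h=0]$ on $\{0,\dots,H\}$. Write $P=\sum_lp_l\xi^l$ in the variable $\xi=\rho^2h/H$. Then
$$\sum_l|p_l|\le\rho^{-2H}\binom{2H}H\le(2/\rho)^{2H}.$$
The Taylor coefficients $c_l=\binom{1/2}{l}$ of $\sqrt{1+\xi}$ satisfy $4^{-l}\le|c_l|\le1$. Define $\omega_0,\dots,\omega_R$ by the Vandermonde system
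$$\sum_j\omega_j(j/R)^l=p_l/c_l\qquad(0\le l\le R).$$
The right sides vanish for $l>H$ and have magnitude at most $(4/\rho)^{2H}$.

For the nodes $i/R$, the absolute values of the coefficients of the $j$th Lagrange polynomial sum to
$$\prod_{i\ne j}\frac{R+i}{|j-i|}\le\binom{2R}R\binom Rj.$$
Consequently $\sum_j|\omega_j|\le8^R(4/\rho)^{2H}\le16^R\eta/4$. In particular, $|\lambda\omega_j|\le1$.

The Taylor series of $\sum_j\omega_j\sqrt{1+\gamma_jh}$ in $\xi$ agrees with $P$ through degree $R$, and $0\le\xi\le\rho^2$. Hence
$$\Big|\sum_j\omega_j\sqrt{1+\gamma_jh}-\mathbf 1[h=0]\Big|\le\rho^{2R}\sum_j|\omega_j|\le\eta/4.\tag{3}$$

**Step 2: a polynomial background.** Let $\zeta$ be uniform on the unit sphere of $\mathbb R^{2k+1}$. For $\|r\|\le\rho$, the binomial series and rotational symmetry give a convergent expansion
$$\mathbb E\|r-\zeta\|=\sum_lg_l\|r\|^{2l}.$$
In this dimension the Laplacian sends $\|r\|^a$ to $a(a+2k-1)\|r\|^{a-2}$. Applying it $l$ times to both sides and setting $r=0$ gives
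$$g_l\prod_{i=1}^l2i(2i+2k-1)=\prod_{i=0}^{l-1}(1-2i)(2k-2i).$$
The right side vanishes for $l>k$. Thus $\mathbb E\|r-\zeta\|=g(\|r\|^2)$ for an explicit rational polynomial $g$ of degree $k$. This is a case of Pizzetti's classical mean value formula.

**Step 3: absorbing the signs.** We use the standard least squares construction of a cubature rule. Let $\Pi$ be the space of polynomials of degree at most $R$, restricted to the sphere. Its dimension $D$ is at most $\binom{R+2k+1}{2k+1}$, which is bounded both by $M^{O(k)}$ and by $4^R$.

Let $\Psi(\zeta)\in\mathbb R^D$ list an orthonormal basis of $\Pi$, beginning with the constant 1. Then $\mathbb E\Psi=e_1$. By rotational invariance, $\|\Psi(\zeta)\|^2=D$ everywhere.

Draw $G_0=10^7D^3$ independent uniform points $\zeta_i$, and put $\Gamma=G_0^{-1}\sum_i\Psi(\zeta_i)\Psi(\zeta_i)^\top$. Then $\mathbb E\|\Gamma-I\|_F^2\le D^2/G_0$. By Markov's inequality, $\|\Gamma-I\|\le1/(400\sqrt D)$ with probability at least $0.98$. Assume this holds.

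Let $\zeta_0$ be the last standard basis vector, which is orthogonal to $T$. For $|\omega|\le1$ define
$$a_i(\omega)=\Psi(\zeta_i)^\top\Gamma^{-1}\big(100e_1-\omega\Psi(\zeta_0)/G_0\big).$$
These weights satisfy
$$|a_i(\omega)-100|\le100\sqrt D\,\|\Gamma^{-1}-I\|+2D/G_0\le1.$$
By the definition of $\Gamma$, they also satisfy
$$\sum_{i=1}^{G_0}a_i(\omega)\pi(\zeta_i)=100G_0\,\mathbb E\pi-\omega\pi(\zeta_0)\qquad(\pi\in\Pi).\tag{4}$$

Take $r=\sqrt{\gamma_j}\,t$, so that $\|r\|\le\rho$ and
$$f_{\sqrt{\gamma_j}\zeta}(t)=\|r-\zeta\|=\sqrt{1+(\|r\|^2-2\langle r,\zeta\rangle)}.$$
The bracket is affine in $\zeta$ and has magnitude at most $3\rho\le2^{-15}$. This function of $\zeta$ is therefore uniformly within $2^{-15R}$ of an element of $\Pi$. Its mean is $g(\gamma_jh)$, and its value at $\zeta_0$ is $\sqrt{1+\gamma_jh}$.

Apply (4) with $\omega=\lambda\omega_j$ and sum over $j$. With $Q(h)=100G_0\sum_jg(\gamma_jh)$, we obtain
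$$\Big|\sum_{j,i}a_i(\lambda\omega_j)f_{\sqrt{\gamma_j}\zeta_i}(t)-Q(h)+\lambda\sum_j\omega_j\sqrt{1+\gamma_jh}\Big|\le202(R+1)G_02^{-15R}.$$
Since $G_0\le10^72^{6R}$ and $R\ge64$, the right side is at most $2^{-5R}\le\lambda\eta/4$. Together with (3), this gives (1) with error $\lambda\eta/2$, using $G=(R+1)G_0$ vectors.

**Step 4: finite precision.** Sample the vectors $\sqrt{\gamma_j}\zeta_i$ to $O(R)$ bits, keeping their norms at most $\rho/\sqrt H$. Tabulate their functions on $T$ to $O(R)$ bits. For weights in $[99,101]$, the combined effect of these roundings can be made at most $\lambda\eta/8$.

With the tabulated values and tolerance $3\lambda\eta/4$, condition (1) is a linear program in the weights, of size $M^{O(k)}$. It is feasible with probability at least $0.98$, and every solution satisfies (1). Solve it in polynomial time, and resample if it is infeasible. ∎

## SM-D Proof of Lemma A.2

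We use two published results.

- **Class field towers.** There are a prime $p$, a constant $\Delta$, and totally real number fields of every degree $m=2,4,8,\dots$, with discriminant at most $\Delta^m$, in which $p$ splits completely. They come from the Golod–Shafarevich theorem with prescribed splitting, applied to a real quadratic field in which $p$ splits and sufficiently many primes ramify. See Tsfasman and Vlăduţ (2002).
- **Transference** (Banaszczyk, 1993). For a full-rank lattice in $\mathbb R^m$, the covering radius times the length of a shortest nonzero dual vector is at most $m/2$.

**Existence.** Let $b\ge w$. Choose a power $q$ of $p$ with $w<q\le pw$, and one of the fields above with $b/w\le m\le2b/w$. Embed its ring of integers $\mathcal O$ in $\mathbb R^m$ by its real embeddings.

The dual lattice is the inverse different, whose nonzero elements have field norm at least $\Delta^{-m}$ in magnitude. By the AM–GM inequality they have length at least $\sqrt m/\Delta$. So $\mathcal O$ has covering radius at most $\Delta\sqrt m$, as in Bayer-Fluckiger (2006).

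Complete splitting gives a ring isomorphism $\mathcal O/q\mathcal O\cong(\mathbb Z/q)^m$. Each $v\in\{0,1\}^m$ therefore has a representative $a(v)\in\mathcal O$ of length at most $q\Delta\sqrt m$. Pad $x$ and $y$ with zeros, cut each into $w$ strings of length $m$, and put
$$\tau(x,y)=\sum_{i=1}^wa(x^i)a(y^i).$$
Because $w<q$, we have $x\perp y$ exactly when $\tau(x,y)\in q\mathcal O$.

Let $\tau$ come from an orthogonal pair and $\tau'$ from a non-orthogonal pair. Then $\tau-\tau'$ is a nonzero algebraic integer, so the absolute values of its conjugates have product at least 1. By Cauchy–Schwarz, their sum is at most $2wq^2\Delta^2m$.

Put $\Theta=4wq^2\Delta^2$ and fix one real embedding $\iota$. Applying AM–GM to the other $m-1$ conjugates gives $|\iota(\tau)-\iota(\tau')|\ge\Theta^{-m}$.

With $S=3\Theta^{2m}$, define $\varphi(x)_i=\lfloor S\,\iota(a(x^i))\rfloor$. Then
$$\big|S^{-2}\langle\varphi(x),\varphi(y)\rangle-\iota(\tau(x,y))\big|\le3wq\Delta\sqrt m/S\le\Theta^{-m}/3.$$
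Orthogonal and non-orthogonal pairs therefore never share an inner product. The entries are at most $\Theta^{4m}\le2^{8b(\log\Theta)/w}$. As $\Theta=O(w^3)$, this is at most $2^{\sigma b}$ for large $w$.

**Construction.** Let $b$ be large and put $b'=\lceil(\log b)/\sigma\rceil$. Suppose we have an encoding for length $b'$ with entries at most $2^{A\sigma b'}$, where $A\ge1$.

Choose $\lceil b/b'\rceil\le2^{\sigma b'}$ distinct primes between $2w2^{2A\sigma b'}$ and $2^{3A\sigma b'}$. Cut a string of length $b$ into pieces of length $b'$. Combine their encodings coordinatewise by Chinese remaindering, using one prime for each piece. The new inner product determines those of all the pieces, and the new entries are at most $2^{6A\sigma b}$.

Two such steps reach length $b$ from length $O_\sigma(\log\log b)$. At that length, exhaustive search finds an encoding in time $2^{(\log b)^{O_\sigma(1)}}\le2^b$. Finally, list $\mathcal V$ by enumerating all pairs. Starting with $\sigma/36$ in place of $\sigma$ proves the lemma. ∎

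## SM-E Proofs of the upper bounds

### Proof of Theorem 3.2(a)

We show that time $N2^{O(\kappa)}(dLB\log N)^{O(1)}$ suffices. If $L\le d$, then $\kappa\ge L$, and Indyk's algorithm from §2.2 applies.

If $L>d$, then $\kappa\ge d$, and we use the multipole method (Greengard and Rokhlin, 1987). Put $\mathcal S_j=\mathcal S$ for $-6\le j\le0$. For $j\ge1$, let $\mathcal S_j$ be a maximal $2^j$-separated subset of $\mathcal S_{j-1}$, and give each point of $\mathcal S_{j-1}$ a nearest parent in $\mathcal S_j$. There are $O(B+\log d)$ levels. These nets and their neighbour lists take $2^{O(d)}N$ distance calculations per level (Krauthgamer and Lee, 2004).

Assign each pair of distinct points to the highest level $j$ at which their ancestors $o,o'$ are more than $32\cdot2^j$ apart. These ancestors are at most $68\cdot2^j$ apart, so each net point has $2^{O(d)}$ partners. This partitions the pairs into products of sets of descendants.

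Descendants lie within $2^{j+1}$ of their ancestor. On each product we therefore have $\|x-y\|=\|o-o'\|\sqrt{1+\xi}$, where $\xi$ is quadratic in $(x,y)$ and $|\xi|<1/2$.

A Taylor polynomial of degree $O(L)$ has relative error at most $2^{-L-2}$. It has $\binom{2d+O(L)}{2d}=2^{O(\kappa)}$ monomials. Summing the monomials in $y$ first estimates all energies within the stated time, and the smallest estimate belongs to an $L$-medoid. ∎

### Proof of Proposition 3.3

The hashing and blocking steps follow Chen and Williams (2019). Fix a small constant $\gamma>0$, and consider the $O(\log N)$ scales $r_j=(1+\gamma)^j$, from $j=-1$ until the diameter is exceeded.

For a standard Gaussian vector $g$ and $U$ uniform on $[0,2)$, hash $x$ to the parity of $\lfloor\langle g,x\rangle/r_j+U\rfloor$. Points at distance $\theta r_j$ receive different bits with probability
$$\frac12-\frac4{\pi^2}\sum_{l=1,3,5,\dots}l^{-2}e^{-\pi^2l^2\theta^2/2},$$
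which increases strictly with $\theta$.

Take $m=O_\gamma(\log N)$ such bits and threshold their Hamming distance. With high probability, this gives indicators $I_j(x,y)$ that equal 1 whenever $\|x-y\|\le r_j$ and 0 whenever $\|x-y\|\ge r_{j+1}$. For $x\ne y$, exactly one difference $I_j-I_{j-1}$ is then 1 and the others are 0. At that index, $r_{j-1}<\|x-y\|<r_{j+1}$.

On this range, a polynomial in $(x,y)$ of degree $O(1+L/\log(1/\gamma))$ approximates the distance to relative error $2^{-L-2}$. For small $\gamma$ it has at most $N^{\delta/8}$ monomials. After splitting each monomial in $y$ by sign and binary digit, it suffices to compute $\sum_{y\in Y'}I_j(x,y)$ for all $x$, for $N^{\delta/8+o(1)}$ pairs $(j,Y')$.

Cut the hash strings into blocks of a large constant length $s$. Enumerate the at most $(s+1)^{\lceil m/s\rceil}\le N^{\delta/8}$ lists of blockwise Hamming distances that $I_j$ accepts. Each list is an orthogonality test in dimension $2^s\lceil m/s\rceil=O(\log N)$: in every block, $x$ marks its own value and $y$ marks the values at the wrong distance.

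Thus $N^{\delta/4+o(1)}$ computations of all degrees estimate every energy, in total time $O(N^{2-\delta/2})$. ∎
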